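# Efficient estimation of the periods in a sum of periodic functions of unknown shape, for rational and irrational ratios

Claude

*Autonomous unpublished manuscript*

**Abstract**

A sum of a known number $K$ of periodic functions of unknown shape is sampled in Gaussian white noise. For $K=2$, Gassiat and Lévy-Leduc asked whether the periods can be estimated efficiently when the components share harmonics. We show that shared harmonics carry no information that a regular estimator can use, so that the bound given by the usual tangent space is not attainable. We find the correct bound and describe its behaviour as a ratio of periods approaches a rational number. We then construct an estimator that attains it, for every $K$ and for rational and irrational ratios alike. We assume identifiable periods, shapes with a square integrable derivative, and a condition against aliasing, which we show cannot simply be omitted.

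## 1 Introduction.

The observations are

$$X(j)=\sum_{r=1}^K f_r(\nu_r jt_n)+\varepsilon(j),\qquad 1\le j\le n, \tag{1}$$

where the shapes $f_r$ are unknown real functions of period 1 and the $\varepsilon(j)$ are independent $\mathcal N(0,\sigma^2)$ variables, with $\sigma>0$ unknown. The number $K$ is known. We wish to estimate the frequencies $\nu_r$, or equivalently the periods $\tau_r=1/\nu_r$. Throughout, $t_n\to0$ and $T=nt_n\to\infty$.

The case $K=1$ is well understood. Golubev (1988) found an efficient estimator in continuous time, and Castillo (2007) obtained second order efficiency. Quinn and Thomson (1991) treat trigonometric polynomials. Hall et al. (2000) and Lévy-Leduc et al. (2008) treat random designs. For several components, Hall and Yin (2003) give nonparametric methods under random design, and Christensen et al. (2008) study models with finitely many harmonics. The asymptotics of two sinusoids whose frequencies differ by $O(1/T)$ go back to Hannan and Quinn (1989).

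The closest work is that of Gassiat and Lévy-Leduc (2003, 2006). We write GL for the 2003 text. For $K=2$, GL compute a semi-parametric information matrix $J_*$, and their Theorem 2 gives asymptotically Gaussian estimators. It asserts efficiency when the ratio of the periods is irrational, or more generally when the signal has no energy at the common harmonics. For the remaining case they ask whether an efficient estimator fails to exist, and whether their estimator has the best variance. We know of no later answer.

Call a harmonic of one component *private* if its frequency is not a multiple of the frequency of another component. Let $\tilde f_r$ be the part of $f_r$ made of its private harmonics. Under the assumptions of section 2, we prove that the best limit law of $\sqrt n\,T(\hat\tau-\tau)$ among regular estimators is Gaussian, with independent coordinates of variances

$$\frac{12\,\sigma^2\tau_r^4}{\int_0^1\tilde f_r'(x)^2dx},\qquad r=1,\dots,K,$$

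and we attain it. This answers both questions. In the presence of shared harmonics no regular estimator attains $J_*$, and an estimator with the expansion given in GL has unbounded local bias. Our estimator is also locally asymptotically minimax across the window of width $1/T$ around a rational ratio, in which the shared harmonics gradually become informative.

Compared with Theorem 2 of GL, we allow any $K$ and shapes in $H^1$. We need no known bounds on the periods, no quantitative separation conditions such as their (I1)–(I5), and no minimal growth rate of $T$. We do add one assumption, (A), which limits aliasing. Proposition 2 shows that without some such restriction the efficient linear expansion is impossible, even for $K=1$. It also shows that under the smoothness condition of GL our expansion holds without (A), outside an explicit set of frequencies of vanishing measure.

Section 2 presents the assumptions and the main idea. Section 3 contains the lower bounds. Section 4 contains the estimator and the main result, Theorem 3. Auxiliary statements are proved in section 5.

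## 2 General ideas and assumptions.

We rescale time to $x\in[0,1]$ and regard $X$ and $\varepsilon$ as functions of $x=j/n$. For a parameter $\theta=(\nu,f)$, put

$$\omega=T\nu,\qquad S_\theta(x)=\sum_r f_r(\omega_rx),\qquad D_r(x)=xf_r'(\omega_rx).$$

The law of the data is $P_\theta$. We write $e_u(x)=e^{2\pi iux}$ and

$$\langle y,z\rangle=\int_0^1y\bar z,\qquad \langle y,z\rangle_n=\frac1n\sum_{j=1}^ny(j/n)\overline{z(j/n)},$$

with norms $\|\cdot\|$ and $\|\cdot\|_n$. The space $H^\beta$ consists of the real 1-periodic functions whose Fourier coefficients satisfy $\sum_k(1+k^2)^\beta|c_k|^2<\infty$. All shapes belong to $H^1$, and $c_{r,k}=c_k(f_r)$. Finally,

$$Q=\min(T,1/t_n),\qquad m=\lfloor\log Q\rfloor .$$

Thus $Q\to\infty$ and $Q\le\sqrt n$. The letter $C$ denotes constants that do not depend on $n$.

### 2.1 Identifiability.

The spectrum of the signal is

$$\operatorname{sp}(\theta)=\Big\{\lambda>0:\sum_{(r,k):\,k\nu_r=\lambda}c_{r,k}\ne0\Big\}.$$

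A *cover* is a vector $\mu$ with $0<\mu_1\le\dots\le\mu_K$ and $\operatorname{sp}(\theta)\subset\bigcup_r\mu_r\mathbb Z$. Let $\mathcal S_K$ be the set of $\theta$ for which $\nu$ is the largest cover in lexicographic order.

For $K=2$ this is the convention of GL: minimize the longer period, then the shorter one. For any $K$, the class contains every $\theta$ whose frequencies are increasing and pairwise incommensurable and whose shapes have minimal period 1. Indeed, any cover then consists of one submultiple of each $\nu_r$.

A pair $(r,k)$ with $k\ge1$ is *private* if $k\nu_r\notin\nu_s\mathbb Z$ for all $s\ne r$. Otherwise the pair and its frequency $k\nu_r$ are *shared*. Put

$$\tilde f_r=2\operatorname{Re}\sum_{k:\,(r,k)\text{ private}}c_{r,k}e_k,\qquad J_0(\theta)=\frac1{12\sigma^2}\operatorname{diag}\big(\|\tilde f_r'\|^2\big).$$

If $\theta\in\mathcal S_K$, then every $\tilde f_r$ is nonzero. Otherwise, deleting $\nu_r$ and appending $\nu_K+1$ would give a larger cover. In particular $J_0$ is invertible and the $\nu_r$ are distinct.

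### 2.2 Sequences of parameters.

A sequence $\theta_n=(\nu_n,f_n)$ is *admissible*, with limit $\theta\in\mathcal S_K$, if $|\nu_n-\nu|=O(T^{-\gamma})$ for some $\gamma>0$, if $f_{n,r}\to f_r$ in $H^1$, and if for each $r$

$$\textbf{(A)}:\qquad nt_n^2\sum_{|k|>\tau_r/(4t_n)}k^2|c_k(f_{n,r})|^2\longrightarrow0 .$$

A fixed $\theta$ is admissible if the constant sequence is. Condition (A) holds if the shapes converge in $H^\beta$ for some $\beta\ge1$ with $nt_n^{2\beta}=O(1)$. A superscript $\circ$ means that the harmonics with $|k|>\tau_r/(4t_n)$ have been deleted.

### 2.3 Shared harmonics and differencing.

Suppose that $\lambda=k\nu_r=l\nu_s$ with $r\neq s$. Moving a sinusoid $\zeta e_{T\lambda}$ from component $s$ to component $r$ does not change the signal. If $\omega$ is then replaced by $\omega+h/\sqrt n$, the move leaves the first order trace

$$2\pi i(kh_r-lh_s)\,\zeta\,x\,e_{T\lambda}/\sqrt n .$$

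This has the same form as the effect of a change of frequency on that harmonic. So $xe_{T\lambda}$ acts as a nuisance direction, which a tangent space computed at one decomposition of the signal does not reveal.

A difference equation captures all these directions. Define

$$\nabla_\alpha y=\alpha\big(y(\cdot+1/\alpha)-y\big),\qquad \nabla_\omega=\nabla_{\omega_1}\cdots\nabla_{\omega_K},\qquad x_\omega=\sum_r1/\omega_r .$$

Let $N(\omega)$ be the closed subspace of those $y\in L^2[0,1]$ with $\nabla_\omega y=0$ almost everywhere on $[0,1-x_\omega]$. It contains $S_\theta$ whatever the shapes. It also contains $x^qe_\xi$ when $\xi$ is a multiple of at least $q+1$ of the $\omega_r$, because each corresponding factor lowers the degree. A change of variables gives

$$\langle y,\nabla_\omega g\rangle=0\quad\text{if }y\in N(\omega)\text{ and }g\in L^2(\mathbb R)\text{ vanishes outside }[x_\omega,1]. \tag{2}$$

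Let $\Pi$ be the orthogonal projection onto $N(\omega)^\perp$, and set

$$\ell_r=\Pi D_r,\qquad J_n(\theta)=\sigma^{-2}\big(\langle\ell_r,\ell_s\rangle\big)_{r,s}.$$

We shall see that $J_n$ is the correct information, and (2) will provide the estimating equations. The operator $\nabla_\omega$ is classical in the periodic decomposition problem; see Farkas and Révész (2013). Estimating frequencies through an annihilating filter is the principle of Prony's method.

## 3 LAN property and efficient Fisher information.

For $h\in\mathbb R^K$ and real trigonometric polynomials $g_1,\dots,g_K$, put

$$\theta_n(h,g)=\Big(\nu_n+\frac h{\sqrt n\,T},\,f_n+\frac g{\sqrt n}\Big),\qquad \dot S_n=\sum_r\big(h_rD_r+g_r(\omega_{n,r}\,\cdot)\big),$$

where $D_r$ is computed at $\theta_n$.

**Lemma 1.** *Let $\theta_n$ be admissible. The total variation distance between $P_{\theta_n}$ and $P_{\theta_n^\circ}$ tends to 0. Moreover $\|\dot S_n^\circ\|_n-\|\dot S_n\|\to0$, and under $P_{\theta_n}$*

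$$\log\frac{dP_{\theta_n(h,g)}}{dP_{\theta_n}}=\frac{\sqrt n}{\sigma^2}\langle\varepsilon,\dot S_n^\circ\rangle_n-\frac{\|\dot S_n\|^2}{2\sigma^2}+o_P(1).$$

### 3.1 Fixed periods.

Take $\theta_n\equiv\theta$. An estimator is *regular at $\theta$* if the law of $\sqrt n\,T(\hat\nu-\nu)-h$ under $\theta_n(h,g)$ has a limit that does not depend on $(h,g)$. Written for the frequencies, the matrix $J_*$ of GL is given by

$$h^\top J_*h=\frac{8\pi^2}{12\sigma^2}\sum_{\lambda>0}\Big|\sum_{k\nu_r=\lambda}h_rkc_{r,k}\Big|^2 .$$

Keeping only the private frequencies gives $J_0$. Hence $J_*\ge J_0$, with equality only if all shared coefficients vanish.

Let $\mathcal F_\delta(\theta)$ be the set of parameters $(\nu,f+g)$ that have the same signal as $\theta$, where the $g_r$ are trigonometric polynomials of $H^1$ norm less than $\delta$. If $\theta$ is admissible, so are all these parameters.

**Theorem 1.** *Let $\theta$ be admissible and $\delta>0$.*

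*(i) If an estimator is regular at every point of $\mathcal F_\delta(\theta)$, its limit law is the convolution of $\mathcal N(0,J_0^{-1})$ with a probability measure. In particular, if some shared coefficient is nonzero, this law is not $\mathcal N(0,J_*^{-1})$.*

*(ii) Suppose that under $P_\theta$*

$$\sqrt n\,T(\hat\nu-\nu)=\sqrt n\,\langle\varepsilon,(x-\tfrac12)\chi(Tx)\rangle_n+o_P(1),$$

*where $\chi$ is an $\mathbb R^K$-valued absolutely convergent trigonometric series with a nonzero coefficient at some shared frequency. Then the asymptotic bias of $\hat\nu$ is unbounded over the local alternatives based at points of $\mathcal F_\delta(\theta)$.*

Comments: the expansion in Theorem 2 of GL is of type (ii) whenever their common part $g_0$ is not constant. The gap between the two bounds can be large. For $\nu=(2,3)$, $f_1(x)=\cos2\pi x+\cos6\pi x$ and $f_2(x)=\cos2\pi x$, the correct variance for $\nu_1$ is ten times that given by $J_*$.

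*Proof.* Fix $L$ and consider the positive frequencies $\lambda\le L$ in $\bigcup_r\nu_r\mathbb Z$. For each shared one, choose a representation $\lambda=k\nu_r=l\nu_s$ with $r\ne s$. Add $2\operatorname{Re}(\zeta_\lambda e_k)$ to $f_r$ and subtract $2\operatorname{Re}(\zeta_\lambda e_l)$ from $f_s$. There is $\delta'>0$ such that the new parameter lies in $\mathcal F_\delta(\theta)$ when all $|\zeta_\lambda|<\delta'$.

At that parameter, suitable local alternatives have

$$\dot S_n=\sum_rh_rD_r+2\operatorname{Re}\sum_{\lambda\le L}(a_\lambda+b_\lambda x)e_{T\lambda}.$$

Here $D_r$ is computed at $\theta$, the $a_\lambda\in\mathbb C$ are arbitrary, and $b_\lambda=2\pi i(kh_r-lh_s)\zeta_\lambda$ is present for shared $\lambda$ only. Regard $z=(h,a,b)$ as a real vector. We have obtained every $z$ in the nonempty open cone

$$O=\{z:\ |b_\lambda|<2\pi\delta'|kh_r-lh_s|\text{ for each shared }\lambda\le L\}.$$

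All points of $\mathcal F_\delta(\theta)$ have the law $P_\theta$. By Lemma 1, the log-likelihood ratio at $z\in O$ is $z^\top\Delta_n-\frac12z^\top Iz+o_P(1)$, where $\Delta_n\Rightarrow\mathcal N(0,I)$ and

$$z^\top Iz=\frac2{\sigma^2}\sum_{\lambda>0}\Big\|a_\lambda+x\Big(b_\lambda+2\pi i\sum_{k\nu_r=\lambda}h_rkc_{r,k}\Big)\Big\|^2 .$$

Absent coordinates are read as zero. This form is positive definite: if it vanishes, the private harmonics force $h=0$, and then $a=b=0$. Its minimum over $(a,b)$ is $h^\top J_{(L)}h$, where $J_{(L)}\to J_0$ as $L\to\infty$. Writing $h=Rz$, we have $RI^{-1}R^\top=J_{(L)}^{-1}$.

For (i) we adapt Bickel's proof of the convolution theorem (Bickel et al., 1993, section 2.3). Along a subsequence, $(\sqrt n\,T(\hat\nu-\nu),\Delta_n)\Rightarrow(Z,\Delta)$ under $P_\theta$. Regularity and Le Cam's third lemma give

$$Ee^{it^\top Z}=E\exp\big(it^\top(Z-Rz)+z^\top\Delta-\tfrac12z^\top Iz\big),\qquad z\in O.$$

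The right side is entire in $z$ and $O$ is open, so the identity holds for all complex $z$. At $z=-iI^{-1}R^\top t$ it reads

$$Ee^{it^\top Z}\,\exp\big(\tfrac12t^\top J_{(L)}^{-1}t\big)=Ee^{it^\top(Z-RI^{-1}\Delta)}.$$

The left side is therefore a characteristic function. By Lévy's continuity theorem, so is its limit as $L\to\infty$. This proves (i).

For (ii), let $\chi_\lambda\neq0$ be the coefficient in question and take $L\ge\lambda$. By the third lemma, $\sqrt n\,T(\hat\nu-\nu)-h$ is asymptotically Gaussian under $z\in O$, with a mean that is linear in $z$. The contribution of $b_\lambda$ to this mean is $\frac16\operatorname{Re}(\bar b_\lambda\chi_\lambda)$. A nonzero linear map is unbounded on an open cone. □

### 3.2 Nearly commensurable periods.

Call an admissible sequence *stable* if each difference $k\omega_{n,r}-l\omega_{n,s}$, with $k,l\ge1$, has a limit in $[-\infty,\infty]$. By a diagonal argument, every subsequence of an admissible sequence has a stable subsequence.

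Two pairs $(r,k)$ and $(s,l)$ belong to the same *cluster* if that limit is finite. This implies $k\nu_r=l\nu_s$, so a cluster contains at most one harmonic of each component. In each cluster $\mathcal C$ choose a member $(r_0,k_0)$ and put

$$\lambda_n(\mathcal C)=k_0\omega_{n,r_0},\qquad u_{r,k}=\lim_n\big(k\omega_{n,r}-\lambda_n(\mathcal C)\big),\qquad \mathcal D_{\mathcal C}=\prod_{(r,k)\in\mathcal C}\Big(\frac d{dx}-2\pi iu_{r,k}\Big).$$

Let $V_{\mathcal C}\subset L^2[0,1]$ be the kernel of $\mathcal D_{\mathcal C}$.

**Proposition 1.** *Along a stable sequence, $J_n(\theta_n)\to J$, where*

$$h^\top Jh=\frac{8\pi^2}{\sigma^2}\sum_{\mathcal C}\operatorname{dist}^2\Big(x\sum_{(r,k)\in\mathcal C}h_rkc_{r,k}e_{u_{r,k}},\ V_{\mathcal C}\Big). \tag{3}$$

*One has $J\ge J_0(\theta)$, with equality if $T(\nu_n-\nu)\to0$.*

For example, let $K=2$ and $k\nu_1=l\nu_2$ with $k,l$ coprime, and suppose $T(l\nu_{n,2}-k\nu_{n,1})\to u$. Projecting $x$ on the span of $1$ and $e_{qu}$ shows that harmonic $qk$ enters $J_{11}$ with the relative weight

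$$1-\frac{3\varphi'(qu)^2}{\pi^2(1-\varphi(qu)^2)},\qquad \varphi(v)=\frac{\sin\pi v}{\pi v}.$$

This weight tends to 0 as $u\to0$ and to 1 as $|u|\to\infty$.

Let $U_n(\delta)$ be the set of parameters $(\nu',f_n+g)$ such that $T|\nu'-\nu_n|\le\delta$ and each $g_r$ is a trigonometric polynomial of degree at most $m$ and $H^1$ norm at most $\delta$. Let $\Phi\ge0$ be a bounded continuous loss with symmetric convex sublevel sets. Define

$$\mathcal R_n(\hat\nu,\delta)=\sup_{\theta'\in U_n(\delta)}E_{\theta'}\Phi\big(\sqrt n\,T(\hat\nu-\nu')\big).$$

**Theorem 2.** *Along a stable sequence, for every estimator and every $\delta>0$,*

$$\liminf_n\mathcal R_n(\hat\nu,\delta)\ge\int\Phi\,d\mathcal N(0,J^{-1}).$$

*Proof.* We use the Hájek–Le Cam theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5). In a LAN family indexed by $z\in\mathbb R^d$ with invertible information $I$, any estimators $Z_n$ of a linear function $Rz$ satisfy

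$$\sup_{F\text{ finite}}\liminf_n\max_{z\in F}E_z\Phi(Z_n-Rz)\ge\int\Phi\,d\mathcal N(0,RI^{-1}R^\top).$$

Replace $\omega_n$ by $\omega_n+v$, where $|v|<\delta$. The clusters are unchanged, and the offsets from $\lambda_n(\mathcal C)$ become $u_{r,k}+kv_r$. Let $J(v)$ be the corresponding matrix (3). For $v$ outside countably many hyperplanes, the offsets in each cluster are distinct, so that $V_{\mathcal C}$ is spanned by the corresponding exponentials.

For such a $v$, perturb the frequencies by $h/(\sqrt n\,T)$ and the coefficients with $k\nu_r\le L$ by $a_{r,k}/\sqrt n$. Each resulting parameter lies in $U_n(\delta)$ for large $n$. By Lemma 1 and the Riemann–Lebesgue lemma, this family is LAN with information form

$$\frac2{\sigma^2}\sum_{\mathcal C}\Big\|\sum_{(r,k)\in\mathcal C}\big(2\pi ikc_{r,k}h_rx+a_{r,k}\big)e_{u_{r,k}+kv_r}\Big\|^2 .$$

The form is positive definite, because of the private harmonics and the distinct offsets. Its minimum over $a$ tends to $h^\top J(v)h$ as $L\to\infty$. This gives the bound with $J(v)$ in place of $J$.

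Finally let $v\to0$. Solutions of a linear differential equation with fixed initial data depend continuously on its coefficients, so each $V_{\mathcal C}$ depends continuously on the offsets. Dominated convergence in (3) gives $J(v)\to J$. □

## 4 Consistent and efficient estimation of the periods.

### 4.1 The estimator.

In the three steps below, ties are broken measurably, and an arbitrary value is returned if a set to be searched is empty.

**Step 1: covering the visible spectrum.** Put

$$\hat a(\lambda)=\frac1n\sum_{j=1}^nX(j)e^{-2\pi i\lambda jt_n},\qquad \hat\Lambda=\{\lambda\in[1/m,m]:|\hat a(\lambda)|\ge1/m\}.$$

Call $\mu$ feasible if $1/m\le\mu_1\le\dots\le\mu_K\le m$ and every point of $\hat\Lambda$ lies within $T^{-1/2}$ of $\bigcup_r\mu_r\mathbb Z$. Let $\check\nu$ maximize $\sum_rm^{-2r}\mu_r$ over the feasible vectors.

**Step 2: refinement on isolated harmonics.** Let $\hat I_r$ be the set of $k\in\{1,\dots,m\}$ such that $k\check\nu_r$ is at distance at least $1/m$ from $\bigcup_{s\ne r}\check\nu_s\mathbb Z$. Let $\tilde\nu_r$ maximize $\sum_{k\in\hat I_r}|\hat a(k\mu)|^2$ over $|\mu-\check\nu_r|\le T^{-1/2}$. This is the cumulated periodogram of Golubev and GL, restricted to $\hat I_r$. Put $\tilde\omega=T\tilde\nu$, and let $\bar\omega_r$ be the integer nearest to $\tilde\omega_r$.

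**Step 3: moment equations.** Define

$$w_j(x)=(x-1/m)_+^{K+4}(1-x)_+^{K+4}x^j,\qquad \kappa(\lambda)=\prod_s\big(1+\operatorname{dist}(\lambda,\bar\omega_s\mathbb Z)\big)^{-1}.$$

Let $\psi(\omega)$ be the column vector of the real and imaginary parts of the functions

$$\kappa(\lambda)\nabla_\omega(e_\lambda w_j),\qquad\lambda=k\bar\omega_r,\quad 1\le r\le K,\quad1\le k\le m,\quad0\le j\le m.$$

Put $M(\omega)=\langle X,\psi(\omega)\rangle_n$, with Jacobian $\dot M(\omega)$, and

$$\Gamma(\omega)=\int_0^1\psi(\omega)\psi(\omega)^\top dx,\qquad \hat B=-\dot M(\tilde\omega)^\top\big(\Gamma(\tilde\omega)+m^{-1}\mathrm{Id}\big)^{-1}.$$

Let $\hat\omega$ be the solution of $\hat BM(\omega)=0$ nearest to $\tilde\omega$. The estimator is $\hat\nu=\hat\omega/T$. The information is estimated by

$$\hat J=-\hat B\dot M(\tilde\omega)/\hat\sigma^2,\qquad\hat\sigma^2=\frac1{2n}\sum_{j<n}\big(X(j+1)-X(j)\big)^2 .$$

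The weighting is that of the generalized method of moments (Hansen, 1982), with a growing set of instruments as in Newey (1990). Rounding $\tilde\omega$ is Le Cam's discretization device.

### 4.2 Asymptotic efficiency.

**Theorem 3.** *(i) Under any admissible sequence $\theta_n$,*

$$\sqrt n\,T\,J_n(\theta_n)^{1/2}(\hat\nu-\nu_n)\Rightarrow\mathcal N(0,\mathrm{Id}),\qquad \hat J-J_n(\theta_n)=o_P(1).$$

*(ii) At every admissible $\theta$, the estimator is regular with limit law $\mathcal N(0,J_0^{-1})$, and*

$$\sqrt n\,T(\hat\nu_r-\nu_r)=\frac{12}{\|\tilde f_r'\|^2\sqrt n}\sum_{j=1}^n\Big(\frac jn-\frac12\Big)(\tilde f_r^{\circ})'(\nu_rjt_n)\,\varepsilon(j)+o_P(1). \tag{4}$$

*(iii) Along every stable sequence,*

$$\lim_{\delta\to0}\limsup_n\mathcal R_n(\hat\nu,\delta)=\int\Phi\,d\mathcal N(0,J^{-1}).$$

Comments: the bounds of Theorems 1 and 2 are therefore sharp. The variances of $\hat\tau_r=1/\hat\nu_r$ stated in the introduction follow by the delta method. Part (i) gives asymptotically exact confidence ellipsoids that require no knowledge of which ratios are rational or nearly rational.

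*Proof.* By Lemma 1 we may replace $\theta_n$ by $\theta_n^\circ$. Since $\Pi$ is a contraction, this changes $J_n$ by $o(1)$. The signal $S=S_{\theta_n}$ is then a finite sum of exponentials $e_\xi$ with $|\xi|\le n/3$. Proposition 1, applied along subsequences, shows that the eigenvalues of $J_n$ stay bounded away from 0 and $\infty$.

**Lemma 2.** *With probability tending to 1, $|\tilde\omega-\omega_n|\le Q^{-1/7}$.*

Hence $\bar\omega$ is, with probability tending to 1, one of the $2^K$ deterministic vectors with coordinates in $\lfloor\omega_{n,r}\rfloor+\{0,1\}$. We first carry out Step 3 with one of these deterministic choices. Write $\psi=\psi(\omega_n)$ and $\Gamma=\Gamma(\omega_n)$.

**Lemma 3.** *Uniformly for $|\omega-\omega_n|\le1$, the entries of $\psi(\omega)$ and their first two derivatives in $\omega$ are $O(m^C)$ in supremum norm. The derivatives of these entries in $x$ are $O(m^CT)$. If $y$ is an entry of $\psi$ or of $\partial_{\omega_r}\psi(\omega_n)$, then*

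$$\langle S,y\rangle_n=\langle S,y\rangle+O(m^Cn^{-3/4}). \tag{5}$$

**Lemma 4.** *For each $r$, $\ \min_b\big(\|\ell_r-b^\top\psi\|^2+|b|^2/m\big)\to0$.*

By (2), the entries of $\psi(\omega)$ are orthogonal to $N(\omega)$ for $\omega$ near $\omega_n$. In particular $\langle\sum_rf_{n,r}(\omega_r\cdot),\psi(\omega)\rangle=0$ identically. Differentiating at $\omega_n$ gives

$$\langle S,\partial_{\omega_r}\psi(\omega_n)\rangle=-\langle D_r,\psi\rangle=-\langle\ell_r,\psi\rangle.$$

Let $G$ be the matrix with columns $\langle\ell_r,\psi\rangle$, and let $\mathcal B$ be the closed ball of radius $Q^{-1/8}$ around $\omega_n$. The vector $\psi$ has $O(m^2)$ entries and $\|X\|_n=O_P(1)$. Lemma 3 therefore gives, uniformly on $\mathcal B$,

$$M(\omega_n)=\langle\varepsilon,\psi\rangle_n+O(m^Cn^{-3/4}),\qquad\dot M(\omega)=-G+O_P(m^CQ^{-1/8}),$$

and $\Gamma(\omega)=\Gamma+O(m^CQ^{-1/8})$. The inverse in $\hat B$ has norm at most $m$, so

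$$\hat B=B+O_P(m^CQ^{-1/8}),\qquad B=G^\top(\Gamma+m^{-1}\mathrm{Id})^{-1}=O(m^C).$$

Put $\ell^\sharp=B\psi$. Row $r$ of $B$ is the minimizer in Lemma 4. Hence $\|\ell^\sharp_r-\ell_r\|\to0$ and $BG=\sigma^2J_n+o(1)$. For $F=\hat BM$ we obtain

$$\sup_{\mathcal B}|\dot F+\sigma^2J_n|=o_P(1),\qquad\sqrt nF(\omega_n)=\sqrt n\langle\varepsilon,\ell^\sharp\rangle_n+o_P(1). \tag{6}$$

Comparing an absolutely continuous $y$ with the step function of its values at the points $j/n$ shows that

$$\big|\|y\|_n-\|y\|\big|\le\|y'\|/n. \tag{7}$$

For bounded linear combinations of the $\ell^\sharp_r$, the right side is $O(m^Ct_n)=o(1)$. Thus the Gaussian vector in (6) has covariance $\sigma^4J_n+o(1)$.

With probability tending to 1, the map $\omega\mapsto\omega+(\sigma^2J_n)^{-1}F(\omega)$ is $\frac12$-Lipschitz on $\mathcal B$. It moves the centre by $O_P(n^{-1/2})$, so it sends $\mathcal B$ into itself. Hence $F$ has a unique zero in $\mathcal B$, at distance $O_P(n^{-1/2})$ from $\omega_n$. By Lemma 2 this is the zero nearest to $\tilde\omega$. Now (6) yields

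$$\sqrt n(\hat\omega-\omega_n)=(\sigma^2J_n)^{-1}\sqrt n\langle\varepsilon,\ell^\sharp\rangle_n+o_P(1). \tag{8}$$

The vectors $\ell^\sharp$ for two deterministic choices of $\bar\omega$ differ by $o(1)$ in $\|\cdot\|$, hence also in $\|\cdot\|_n$ by (7). So (8) holds, with a single deterministic $\ell^\sharp$, for the estimator built on the random $\bar\omega$.

Successive values of the signal differ by $O(\sqrt{t_n})$, so $\hat\sigma^2$ is consistent. Together with (6) and (8), this proves (i).

Applying (i) and Proposition 1 to the sequences $\theta_n(h,g)$ gives the regularity in (ii). At a fixed $\theta$, formula (10) below gives $\|\ell_r-(x-\frac12)\tilde f_r'(\omega_rx)\|\to0$. Split $\tilde f_r^\circ$ at a fixed large degree, and use (7) for the lower part and (9) below for the upper part. This gives $\|\ell_r^\sharp-(x-\frac12)(\tilde f_r^\circ)'(\omega_rx)\|_n\to0$, so (8) becomes (4).

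Finally, if $\delta_n\to0$, every sequence $\theta_n'\in U_n(\delta_n)$ is admissible and has the same clusters and offsets as $\theta_n$. By (i), its risk tends to $\int\Phi\,d\mathcal N(0,J^{-1})$. A diagonal argument proves (iii). □

### 4.3 The role of assumption (A).

Let $\mathcal E_n$ be the set of $\nu$ such that $|(l\nu_s-k\nu_r)t_n-q|<n^{-3/4}$ for some $r,s$ and some integers with $|l|\le\sqrt n$, $|k|\le m$ and $q\ne0$.

**Proposition 2.** *(i) Let $\theta\in\mathcal S_K$ satisfy $\sum_k|k||c_{r,k}|<\infty$ for all $r$, but not necessarily (A). Then (4) holds along the integers $n$ for which $\nu\notin\mathcal E_n$. In any compact subset of $(0,\infty)^K$, the set $\mathcal E_n$ has Lebesgue measure $O(mn^{-1/4})$.*

*(ii) Let $\beta\ge1$ and $0<\alpha<1/(2\beta)$. There is a design with $t_n\sim n^{-\alpha}$ for which no estimator satisfies (4) at all $\theta\in\mathcal S_K$ having pairwise incommensurable frequencies and $\sum_{r,k}|k|^\beta|c_{r,k}|<\infty$.*

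Thus the exponent in the sufficient condition $nt_n^{2\beta}=O(1)$ is sharp. The case $\beta=1$ shows that the expansions stated in GL under their condition (S1) also need a restriction of this kind.

## 5 Proofs.

Assumption (A) is not used in sections 5.2, 5.3 and 5.5.

### 5.1 Proof of Lemma 1.

Let $g$ be 1-periodic and let $\alpha$ be of exact order $T$. Then $\|g(\alpha\cdot)\|\le\sqrt2\|g\|$, and (7) gives $\|g(\alpha\cdot)\|_n\le C(\|g\|+t_n\|g'\|)$.

For $g=f_{n,r}-f_{n,r}^\circ$ we have $\|g\|\le Ct_n\|g'\|$, so $n\|g(\alpha\cdot)\|_n^2\to0$ by (A). Deleting these harmonics thus changes the Gaussian mean vector by $o(1)$ in Euclidean norm, both at $\theta_n$ and at $\theta_n(h,g)$. This proves the first assertion.

The same inequality gives

$$\|g(\alpha\cdot)\|_n\le C\|g\|\quad\text{for trigonometric polynomials }g\text{ of degree }O(1/t_n). \tag{9}$$

We claim that

$$\big\|\sqrt n\big(S^\circ_{\theta_n(h,g)}-S^\circ_{\theta_n}\big)-\dot S^\circ_n\big\|_n\to0,\qquad\|\dot S_n^\circ\|_n-\|\dot S_n\|\to0.$$

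For shapes of fixed degree $L$, this follows from Taylor's formula and (7). For the harmonics above $L$, write the difference quotient as an integral of derivatives and apply (9). Their contribution to each term is at most

$$C\sum_r\Big(\sum_{|k|>L}k^2|c_k(f_{n,r})|^2\Big)^{1/2},$$

whose upper limit in $n$ tends to 0 as $L\to\infty$. This proves the claim. Substitution in the Gaussian likelihood ratio completes the proof. □

### 5.2 Proof of Proposition 1.

The operator $\nabla_\alpha$ multiplies $e_\xi$ by $d_\alpha(\xi)=\alpha(e^{2\pi i\xi/\alpha}-1)$, and

$$4\operatorname{dist}(\xi,\alpha\mathbb Z)\le|d_\alpha(\xi)|\le2\pi\operatorname{dist}(\xi,\alpha\mathbb Z).$$

Fix a cluster $\mathcal C$ and write $\lambda_n=\lambda_n(\mathcal C)$. Let $\rho_n$ be the product of the numbers $d_{\omega_{n,s}}(\lambda_n)^{-1}$ over the components $s$ not represented in $\mathcal C$. Let $y^\perp$ denote the projection of $y$ onto $V_{\mathcal C}^\perp$.

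**Lemma 5.** *(a) If $W_n\to W$ in $C^K(\mathbb R)$, with supports in $[0,1]$, then $\rho_n\nabla_{\omega_n}(e_{\lambda_n}W_n)-e_{\lambda_n}\mathcal D_{\mathcal C}W\to0$ uniformly.*

*(b) The closure of $\mathcal D_{\mathcal C}C_c^\infty(0,1)$ is $V_{\mathcal C}^\perp$.*

*(c) For every $y\in L^2[0,1]$, $\ \|\Pi(e_{\lambda_n}y)-e_{\lambda_n}y^\perp\|\to0$.*

*Proof.* We have

$$\nabla_\alpha(e_\lambda W)=e_\lambda\big(d_\alpha(\lambda)W+e^{2\pi i\lambda/\alpha}\nabla_\alpha W\big).$$

Take $\lambda=\lambda_n$ and $\alpha=\omega_{n,s}$. If $W_n\to W$ in $C^j$, then $\nabla_\alpha W_n\to W'$ in $C^{j-1}$.

If $(s,l)\in\mathcal C$, then $d_\alpha(\lambda_n)\to-2\pi iu_{s,l}$ and $e^{2\pi i\lambda_n/\alpha}\to1$, so the bracket tends to $W'-2\pi iu_{s,l}W$. If $s$ is not represented, then $|d_\alpha(\lambda_n)|\to\infty$, so the bracket divided by $d_\alpha(\lambda_n)$ tends to $W$. Composing the $K$ factors proves (a).

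The formal adjoint of $\mathcal D_{\mathcal C}$ is $\pm\mathcal D_{\mathcal C}$. A function is therefore orthogonal to $\mathcal D_{\mathcal C}C_c^\infty(0,1)$ exactly when it solves $\mathcal D_{\mathcal C}y=0$ in distributions, that is, when it lies in $V_{\mathcal C}$. This proves (b).

By (a), (b) and (2), the distance from $e_{\lambda_n}y^\perp$ to $N(\omega_n)^\perp$ tends to 0. Next let $v=y-y^\perp\in V_{\mathcal C}$. Replace each $u_{r,k}$ in $\mathcal D_{\mathcal C}$ by $k\omega_{n,r}-\lambda_n$, and let $v_n$ solve the resulting equation with the initial data of $v$. Then $v_n\to v$ uniformly on $[0,1]$. Moreover $e_{\lambda_n}v_n$ is a combination of functions $x^qe_\xi$ in which $\xi$ is a multiple of at least $q+1$ of the $\omega_{n,r}$. It thus belongs to $N(\omega_n)$, and (c) follows. □

Put $y_{\mathcal C}=2\pi ix\sum_{(r,k)\in\mathcal C}h_rkc_{r,k}e_{u_{r,k}}$. Truncate the Fourier series of the $D_r$ at $k\nu_r\le L$, and use (c) and the fact that $\Pi$ is a contraction. Summing over the finitely many clusters with $k\nu_r\le L$, we get

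$$\lim_{L\to\infty}\limsup_n\Big\|\sum_rh_r\ell_r-2\operatorname{Re}\sum_{\mathcal C}e_{\lambda_n(\mathcal C)}\,y_{\mathcal C}^\perp\Big\|=0. \tag{10}$$

By the Riemann–Lebesgue lemma, the terms of this sum and their conjugates are asymptotically orthogonal. This gives (3).

A private pair forms a cluster by itself. Its space $V_{\mathcal C}$ consists of the constants, and $\|x-\frac12\|^2=\frac1{12}$. These clusters contribute $h^\top J_0h$, whence $J\ge J_0$.

If $T(\nu_n-\nu)\to0$, every other cluster has at least two members and all its offsets vanish. Then $x\in V_{\mathcal C}$, and the cluster contributes nothing. □

### 5.3 Proof of Lemma 2.

Let $\varphi_n(y)=n^{-1}\sum_{j=1}^ne^{2\pi ijy}$. Its closed form gives $|\varphi_n(y)|\le\min(1,1/(2n|y|))$ for $|y|\le\frac12$. It also gives $1-|\varphi_n(y)|^2\ge c\min(1,n^2y^2)$ for $n\geq2$ and $y$ near 0, with a constant $c>0$.

The noise part of $\hat a$ satisfies

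$$E\sup_\lambda\Big|\frac1n\sum_j\varepsilon(j)e^{-2\pi i\lambda jt_n}\Big|^2\le\frac1{n^2}\sum_{|q|<n}E\Big|\sum_j\varepsilon(j)\varepsilon(j+q)\Big|=O(n^{-1/2})=O(1/Q).$$

So it is uniformly at most $Q^{-1/3}$ on events $E_n$ of probability tending to 1.

The sums $\sum_k|c_k(f_{n,r})|$ are bounded, and their tails beyond $\tau_r/(4t_n)$ are $O(\sqrt{t_n})$ by the Cauchy–Schwarz inequality. Hence on $E_n$, uniformly for $0\le\lambda\le m^2$,

$$\hat a(\lambda)=\sum_{(r,k)\in\mathcal P}c_k(f_{n,r})\,\varphi_n\big((k\nu_{n,r}-\lambda)t_n\big)+O(Q^{-1/3}), \tag{11}$$

where $\mathcal P$ is any set containing all pairs with $|k\nu_{n,r}-\lambda|\le T^{-1/2}$. If there is no such pair, then $\lambda\notin\hat\Lambda$ for large $n$. Thus $\nu_n$ is feasible in Step 1.

We now argue deterministically, along an arbitrary sequence of outcomes in $E_n$. It suffices to prove the bound along a further subsequence of any given subsequence. We may therefore assume that $\theta_n$ is stable and that $\check\nu\to\mu\in[0,\infty]^K$. We may also take $\gamma\le\frac12$.

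*Every spectral line is detected.* Let $\lambda_0\in\operatorname{sp}(\theta)$. The pairs with $k\nu_r=\lambda_0$ split into clusters, and in one of them the coefficients have a nonzero sum. For that cluster, the continuous function $y=\sum_{\mathcal C}c_{r,k}e_{u_{r,k}}$ is nonzero at 0. So $\langle y,e_v\rangle\ne0$ for some $v$. By (11), $\hat a((\lambda_n(\mathcal C)+v)/T)\to\langle y,e_v\rangle$. Consequently

$$\operatorname{dist}(\lambda_0,\hat\Lambda)=O(T^{-\gamma}). \tag{12}$$

*Step 1 is consistent.* Comparing the objective at $\check\nu$ and at $\nu_n$ gives

$$\check\nu_r-\nu_{n,r}\ge-\sum_{s<r}m^{2(r-s)}(\check\nu_s-\nu_{n,s})-K/m. \tag{13}$$

In particular $\mu_1\ge\nu_1>0$. We prove by induction on $r$ that $\mu_r=\nu_r$ and that $\check\nu_r\le\nu_r+T^{-\gamma/2}$ for large $n$.

Assume this for all smaller indices, and suppose that $\check\nu_r>\nu_r+T^{-\gamma/2}$ for infinitely many $n$. Let $\lambda_0\in\operatorname{sp}(\theta)$. By (12) and feasibility, $|k\check\nu_s-\lambda_0|=O(T^{-\gamma})$ for some $s$ and some $k\ge1$. Since $\mu_1>0$, the integer $k$ is bounded, and one pair $(s,k)$ serves for infinitely many of those $n$.

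Then $\lambda_0=k\mu_s$, and $\check\nu_s=\mu_s+O(T^{-\gamma})$ for those $n$. If $s\ge r$, the inequality $\check\nu_s\ge\check\nu_r$ forces $\nu_r<\mu_s<\infty$. So the spectrum is covered by $\nu_1,\dots,\nu_{r-1}$ and at most $K-r+1$ numbers greater than $\nu_r$. Completing this list with copies of $\nu_r+1$ gives a cover larger than $\nu$, a contradiction.

The upper bound on $\check\nu_r$ follows, and (13) then gives $\mu_r=\nu_r$. This completes the induction.

*Rates.* Fix $r$ and a private pair $(r,k_*)$ with $c_{r,k_*}\ne0$. By (11), $k_*\nu_{n,r}\in\hat\Lambda$. Since $\check\nu\to\nu$, the only point of $\bigcup_s\check\nu_s\mathbb Z$ that can lie within $T^{-1/2}$ of it is $k_*\check\nu_r$. Hence $|\check\nu_r-\nu_{n,r}|\le T^{-1/2}$. Also $k_*\in\hat I_r$ for large $n$.

For $k\in\hat I_r$ and any $\mu'$ in the interval searched in Step 2, we may now take $\mathcal P=\{(r,k)\}$ in (11) at $\lambda=k\mu'$. The criterion of Step 2 is thus

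$$\sum_{k\in\hat I_r}|c_k(f_{n,r})|^2\,\big|\varphi_n\big(k(\nu_{n,r}-\mu')t_n\big)\big|^2+O(mQ^{-1/3}).$$

Each term is maximal at $\mu'=\nu_{n,r}$. Comparing this point with $\tilde\nu_r$ gives

$$1-\big|\varphi_n\big(k_*(\omega_{n,r}-\tilde\omega_r)/n\big)\big|^2=O(mQ^{-1/3}).$$

Therefore $|\tilde\omega_r-\omega_{n,r}|=O(\sqrt m\,Q^{-1/6})=o(Q^{-1/7})$. □

### 5.4 Proof of Lemma 3.

At the point $\lambda+v$, the Fourier transform of $\kappa(\lambda)\nabla_\omega(e_\lambda w_j)$ equals

$$\kappa(\lambda)\,\hat w_j(v)\prod_sd_{\omega_s}(\lambda+v). \tag{14}$$

Integration by parts gives $|\hat w_j(v)|\le m^C(1+|v|)^{-K-4}$. Since $\lambda\le CmT$ and $|\omega_s-\bar\omega_s|\le2$,

$$|d_{\omega_s}(\lambda+v)|\le C\big(\operatorname{dist}(\lambda,\bar\omega_s\mathbb Z)+m+|v|\big).$$

Moreover $|\partial_\alpha d_\alpha(\xi)|\le2+2\pi|\xi|/\alpha$ and $|\partial_\alpha^2d_\alpha(\xi)|=4\pi^2\xi^2/\alpha^3$.

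By the definition of $\kappa$, the expression (14) and its first two derivatives in $\omega$ are therefore at most $m^C(1+|v|)^{-3}$ in modulus. Fourier inversion gives the stated supremum bounds.

The functions $y$ in (5) vanish outside $(0,1]$. Poisson's formula gives

$$\langle y,e_\xi\rangle_n-\langle y,e_\xi\rangle=\sum_{q\ne0}\hat y(\xi+qn).$$

For every frequency $\xi$ of $S$ and every $q\ne0$, we have

$$|\xi+qn\pm\lambda|\ge\tfrac12n^{1/4}, \tag{15}$$

because $|\xi|\le n/3$ and $\lambda=o(n)$. So the sum over $q$ is $O(m^Cn^{-3/4})$. The coefficients of $S$ have a bounded absolute sum, and (5) follows. □

### 5.5 Proof of Lemma 4.

Passing to subsequences, we may assume that $\theta_n$ is stable and that $\bar\omega-\omega_n$ converges. Fix a cluster $\mathcal C$ and a function $W_0\in C_c^\infty(0,1)$, and write $\lambda_n=k_0\omega_{n,r_0}$. By (10) and Lemma 5(b), it suffices to approximate $e_{\lambda_n}\mathcal D_{\mathcal C}W_0$, to any prescribed accuracy, by complex combinations of entries of $\psi$ with bounded coefficient vectors. Real parts then give real combinations, and the penalty $|b|^2/m$ tends to 0.

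Put $\bar\lambda=k_0\bar\omega_{r_0}$ and $v=\lim(\bar\lambda-\lambda_n)$. By the Weierstrass theorem there is a polynomial $\sum_jp_jx^j$ such that

$$W=e_v\,x_+^{K+4}(1-x)_+^{K+4}\sum_jp_jx^j$$

is as close to $W_0$ in $C^K$ as we wish. The functions $W_n=e_{\bar\lambda-\lambda_n}\sum_jp_jw_j$ converge to $W$ in $C^K$. Lemma 5(a) gives

$$\frac{\rho_n}{\kappa(\bar\lambda)}\sum_jp_j\,\kappa(\bar\lambda)\nabla_{\omega_n}(e_{\bar\lambda}w_j)-e_{\lambda_n}\mathcal D_{\mathcal C}W\longrightarrow0 .$$

Finally, $\operatorname{dist}(\bar\lambda,\bar\omega_s\mathbb Z)=\operatorname{dist}(\lambda_n,\omega_{n,s}\mathbb Z)+O(1)$. This is bounded if $s$ is represented in $\mathcal C$, and it is $O(|d_{\omega_{n,s}}(\lambda_n)|)$ otherwise. Hence $\rho_n/\kappa(\bar\lambda)$ is bounded. □

### 5.6 Proof of Proposition 2.

(i) Deleting the harmonics with $|k|>\sqrt n$ changes the signal uniformly by $o(n^{-1/2})$, and so changes the law by $o(1)$ in total variation. In the proof of (4), assumption (A) served only to justify a truncation, and the truncation level was used only in (15). With the present truncation and $\nu\notin\mathcal E_n$, the left side of (15) is at least $n^{1/4}-m$. The proof therefore applies.

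On a compact set, the inequality defining $\mathcal E_n$ requires $|l|t_n\ge c>0$. The map $\nu_s\mapsto(l\nu_s-k\nu_r)t_n$ is then affine, with slope bounded away from 0. It comes within $n^{-3/4}$ of an integer on a set of measure $O(n^{-3/4})$. Summing over $r,s,k,l$ gives the stated bound.

(ii) Let $p_n=\lfloor n^\alpha\rfloor$ and $t_n=(n+1)/(np_n)$, so that $p_nT=n+1$. Take $\nu_1=1$. Let the other components be fixed sinusoids whose frequencies are larger and make the $\nu_r$ pairwise incommensurable. Put $n_q=2^q$. For a sequence $\eta$ of zeros and ones, take as first shape

$$f_\eta(x)=\sin2\pi x+\sum_{q\ge q_0}\eta_q\,n_q^{-1/2}\sin\big(2\pi(p_{n_q}+1)x\big).$$

Since $\alpha\beta<\frac12$, these shapes have the required smoothness. Their derivatives have absolutely convergent Fourier series, so the truncation in (4) may be dropped. Writing $S_\eta$ for the signal, the leading term of (4) for $r=1$ is

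$$Y_\eta=\sqrt n\,\langle X-S_\eta,\chi_\eta\rangle_n,\qquad\chi_\eta(x)=12(x-\tfrac12)f_\eta'(Tx)/\|f_\eta'\|^2 .$$

Choose $q_0$ so large that $\|\chi_\eta-\chi_0\|_\infty\le0.1$ for all $\eta$.

Suppose that an estimator satisfies (4) for every $\eta$. Let $\pi_q(\eta)$ be the probability, under $\eta$ and at $n=n_q$, that $|\sqrt n\,T(\hat\nu_1-1)-Y_\eta|>0.05$. By dominated convergence, the average of $\pi_q$ over fair coin tosses $\eta$ tends to 0.

This average is unchanged by flipping $\eta_q$. So for each $q$ we can choose $\eta$ and $\eta'$, differing only in that $\eta_q=0$ and $\eta_q'=1$, such that $\pi_q(\eta)+\pi_q(\eta')\to0$.

At the sampling points, $\sqrt n(S_{\eta'}-S_\eta)=\sin(2\pi(T+1)x)$. The two mean vectors are at distance at most 1, so the two sequences of laws are mutually contiguous. It follows that $|Y_\eta-Y_{\eta'}|\le0.1$ with probability tending to 1 under $\eta$.

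On the other hand, under $\eta$,

$$Y_\eta-Y_{\eta'}=\sqrt n\langle\varepsilon,\chi_\eta-\chi_{\eta'}\rangle_n+\langle\sin(2\pi(T+1)x),\chi_{\eta'}\rangle_n .$$

The first term is $o_P(1)$, because $\|\chi_\eta-\chi_{\eta'}\|_\infty\to0$. With $\chi_0$ in place of $\chi_{\eta'}$, the second term tends to

$$\frac6\pi\int_0^1(x-\tfrac12)\sin2\pi x\,dx=-\frac3{\pi^2}.$$

Hence $|Y_\eta-Y_{\eta'}|\ge3/\pi^2-0.1-o_P(1)$. Since $3/\pi^2>0.3$, this is a contradiction. □
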